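# The Price of Marginal Determinism: Optimal Vtrees and Lower Bounds for PSDDs and MDNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Kwiatkowska (2023) make compositional and causal queries tractable on probabilistic circuits by enforcing a set $\mathcal S$ of marginal determinisms. They choose a vtree, a labelling of it, and an architecture called an MDNet. We prove limits on each of these choices, for binary variables and univariate leaves.

First, we answer their open problem on vtree design. Over $n$ variables, enforcing $\mathcal S$ costs exactly $n-h(\mathcal S)$ bits of KL divergence in the worst case, where $h(\mathcal S)$ is the size of a longest chain in a preorder defined by $\mathcal S$. A vtree computable in polynomial time attains this bound, and no smooth and decomposable circuit of any size improves on it.

Second, their optimal relabelling of the vtree of a probabilistic sentential decision diagram (PSDD) saves at most a constant factor in size, once the PSDD may use another vtree.

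Third, we give a backdoor model with $k$ covariates and causal effect $+1/5$ that has a PSDD of size $O(k^3)$. Every deterministic MDNet of size $2^{o(k)}$ that fits it as well as a baseline ignoring the covariates reports the effect $-1/5+o(1)$.

## 1 INTRODUCTION

Probabilistic circuits (PCs) support exact inference in time polynomial in their size, provided that they have the structural properties a query calls for (Choi et al., 2020). Queries that maximize or divide after marginalizing, such as marginal MAP and backdoor adjustment, call for *marginal determinism*.

Wang and Kwiatkowska (2023), henceforth WK, turn this observation into a method. Their MD-calculus derives from a query a set $\mathcal S$ of marginal determinisms. Their Algorithm 1 labels a given vtree so as to enforce $\mathcal S$, and an MDNet is learned on the resulting *md-vtree*. The query is then answered exactly on the learned circuit. In this paper, we ask how well that circuit can fit the true distribution, and at what size.

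We begin with the vtree, whose design WK leave open. We show that the vtree problem reduces to choosing a forest compatible with a preorder on the variables. One such forest maximizes the number of free parameters and minimizes the worst-case KL divergence. The matching lower bound on the divergence holds even for unstructured circuits of unlimited size (Theorem 1).

We then turn to the labelling. WK show that PSDDs are not optimal, since their labels can be relaxed without losing any marginal determinism. On a fixed vtree, we show that the relaxation can save a factor $2^{\Omega(\sqrt n)}$. If the vtree may change, it saves only a constant factor (Theorem 2). The proof also shows that a single irrelevant variable can reduce the PSDD size of a positive distribution from at least $2^{n-1}$ to $O(n)$.

Lastly, we show that the architecture gives up far more than the labelling gains. Deterministic MDNets can be exponentially larger than PSDDs, on every vtree and even for coarse approximation (Theorem 3). As a consequence, exact backdoor adjustment on a best-fitting deterministic MDNet of subexponential size can return the wrong sign, even with unlimited data (Theorem 4).

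### 1.1 Related Work

**Marginal Determinism.** The property is due to Choi et al. (2020), and is related to the constrained vtrees of Oztok et al. (2016). Wang et al. (2024) extend the compositional analysis to semirings and improve the running times for causal queries. WK's Proposition 1 shows that two conflicting determinisms restrict the support. Our Lemma 1 extends that argument to arbitrary families, and Theorem 1 measures the resulting loss. Our forests play the role of the pseudo trees of Dechter and Mateescu (2007).

**Strong Determinism.** Bollig and Buttkus (2019) and Bollig and Farenholtz (2021) convert determinism into strong determinism by adding linearly many auxiliary variables to the vtree. We build on their idea, but let the circuit's own variables do this work. Vinall-Smeeth (2024) proves a quasi-polynomial gap between PSDDs and deterministic structured circuits by studying supports. Our exponential gap comes from the weights, as in the classical examples of weighted automata that cannot be determinized (Mohri, 1997).

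**Bottom-up Determinism.** The synthesizing layers of MDNets are a weighted counterpart of tree decision diagrams (Capelli et al., 2026). For exact representation of Boolean functions, these diagrams are exponentially less succinct than sentential decision diagrams (Bova, 2016; Capelli et al., 2026). Berkholz et al. (2026) simulate them by quasi-polynomial OBDDs, and our Lemma 3 extends that simulation to weights and mixing layers. Our example uses the weighted sum function of Savický and Žák (2000), whose small sentential decision diagram is known (Bollig and Buttkus, 2019). The new ingredient is a correlation bound for unbounded weights, in the spirit of the one-way bound for the index function (Kremer et al., 1999). It yields inapproximability and identifies what a best-fitting MDNet learns instead.

## 2 PRELIMINARIES

**Notation.** The variables are binary and are indexed by $V=\{1,\dots,n\}$, with $n\ge2$. We write $x_A$ for an assignment to $A\subseteq V$, and $[\cdot]$ for an indicator. Logarithms, entropies and KL divergences are in base 2.

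**Circuits.** All circuits are smooth and decomposable, with binary products, non-negative weights and univariate leaves. Some restriction on leaves is needed, since otherwise every distribution is a single leaf. We identify a node with its function, and delete edges of weight zero and nodes that are identically zero. The distribution of a circuit $C$ is its normalized function, and its size $|C|$ is its number of edges.

**Definition 1 (Marginal Determinism).** A sum node is *$Q$-deterministic* if the supports of its children have disjoint projections onto $Q$. A circuit is $Q$-deterministic if every sum node whose scope meets $Q$ is. It is *$\mathcal S$-deterministic* if this holds for all $Q\in\mathcal S$, and *deterministic* if it holds for $Q=V$.

**Vtrees.** A vtree $T$ is a full binary tree whose leaves are the variables. We write $\phi(m)$ for the set of variables below a node $m$, and $(T_1,T_2)$ for the vtree with left subtree $T_1$ and right subtree $T_2$.

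We take circuits *respecting* $T$ in the layered form of WK (Appendix B). Each vtree node has a layer of circuit nodes. At a leaf these are univariate functions. At a node with children $l,r$, each is a sum of *terms* $\theta\,L\times R$, with $L$ in the layer of $l$ and $R$ in the layer of $r$. The *width* is the largest number of nodes in a layer.

An md-vtree gives each $m$ a label $\psi(m)\subseteq\phi(m)$, and requires the sums at $m$ to be $\psi(m)$-deterministic. The special label $U$ imposes nothing. WK's Algorithm 1 takes $\psi(m)$ to be the intersection of $\phi(m)$ with all $Q\in\mathcal S$ that meet it, or $U$ if there are none.

**Definition 2 (PSDD).** Following WK, a *PSDD* is a circuit respecting a vtree in which every sum is *strongly deterministic*: the left factors of its terms, called *primes*, have disjoint supports.

The original definition (Kisa et al., 2014) also asks that the primes cover all assignments. We return to this in Section 4. We do not require compression.

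## 3 OPTIMAL VTREES FOR A SET OF MARGINAL DETERMINISMS

In this section, we fix $\mathcal S$ and place no limit on circuit size. Let $\mathcal P(T,\mathcal S)$ be the set of positive distributions that have an $\mathcal S$-deterministic circuit respecting $T$.

### 3.1 From Vtrees to Forests

**Definition 3 (Dominance).** Variable $i$ *dominates* $j$ if every $Q\in\mathcal S$ containing $j$ also contains $i$. Two variables are *comparable* if one dominates the other. The *height* $h(\mathcal S)$ is the largest size of a set of pairwise comparable variables.

**Definition 4 ($\mathcal S$-forest).** An *$\mathcal S$-forest* is a rooted forest $F$ on $V$ in which parents dominate their children. Its model $\mathcal M_F$ consists of the positive distributions $\prod_j q(x_j\mid x_{\mathrm{an}(j)})$, where $\mathrm{an}(j)$ is the set of proper ancestors of $j$.

Each forest defines a vtree $T_F$ recursively:

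- A single variable gives a leaf.
- A tree with root $i$ above a non-empty forest $F'$ gives $(i,T_{F'})$.
- A forest consisting of a tree $F_1$ and a non-empty remainder $F_2$ gives $(T_{F_1},T_{F_2})$.

**Proposition 1 (Vtrees and Forests).** *From any vtree $T$ one can compute in polynomial time an $\mathcal S$-forest $F$ with $\mathcal P(T,\mathcal S)\subseteq\mathcal M_F$. Conversely, $\mathcal M_F\subseteq\mathcal P(T_F,\mathcal S)$ for every $\mathcal S$-forest $F$, using circuits that respect the labelling of Algorithm 1.*

### 3.2 The Longest-Chain Vtree

To break ties, write $i\succ j$ if $i$ dominates $j$ and either $j$ does not dominate $i$ or $i<j$. This is a strict partial order, whose chains are the pairwise comparable sets. Let the *level* $\ell(j)$ be the size of a longest chain strictly above $j$. The levels are then $0,\dots,h(\mathcal S)-1$.

Give each $j$ of positive level a parent $i\succ j$ with $\ell(i)=\ell(j)-1$. Call the resulting forest $F^*$, and put $T^*=T_{F^*}$. Both are computable in polynomial time.

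**Theorem 1 (Price of Marginal Determinism).** *For every family $\mathcal S$:*

*(a) Every distribution $p$ satisfies $\inf_{q\in\mathcal P(T^*,\mathcal S)}\mathrm{KL}(p\|q)\le n-h(\mathcal S)$.*

*(b) For every $\varepsilon>0$ there is a positive $p$ such that $\mathrm{KL}(p\|q)\ge n-h(\mathcal S)-\varepsilon$ for the distribution $q$ of every $\mathcal S$-deterministic circuit, structured or not.*

The next result treats three other natural meanings of an optimally expressive vtree.

**Proposition 2 (Other Notions of Optimality).**

*(a) $\mathcal P(T^*,\mathcal S)=\mathcal M_{F^*}$. This model has $\sum_j2^{\ell(j)}$ free parameters, and no model of an $\mathcal S$-forest has more.*

*(b) Some class $\mathcal P(T,\mathcal S)$ contains all the others if and only if the variables dominating any one variable are pairwise comparable. In that case $T^*$ gives this class.*

*(c) Given $\mathcal S$ and a positive Bayesian network $p$, it is NP-hard to find a vtree minimizing $\inf_{q\in\mathcal P(T,\mathcal S)}\mathrm{KL}(p\|q)$.*

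**Examples.** The families that WK derive for the backdoor and frontdoor formulae are nested, so their price is zero. For the mutual information of disjoint sets $X,Y$, their calculus gives $\mathcal S=\{X,Y\}$, at a price of $\min(|X|,|Y|)$ bits. For $t$ separate backdoor queries with distinct treatments and a common adjustment set $Z$, it gives the sets $Z\cup\{X_i\}$, at a price of $t-1$ bits.

## 4 THE GAIN OF MD-VTREES OVER PSDDS

We now take size into account. The PSDD labelling of a vtree $T$ implies the marginal determinisms
$$\mathcal S_T=\{V\}\cup\{V\setminus\phi(m): m\text{ on the rightmost path of }T\}.$$
WK's Theorem 2 replaces this labelling by a *regular* one, which admits more circuits and still implies $\mathcal S_T$. On a fixed vtree the gain can be large.

**Proposition 3 (Fixed Vtree).** *For infinitely many $n$, there are a vtree $T$ and a positive distribution with an $\mathcal S_T$-deterministic circuit of size $O(n)$ respecting $T$, such that every PSDD for it respecting $T$ has size $2^{\Omega(\sqrt n)}$.*

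The gain disappears when the PSDD may choose its vtree. To state the general result, call $(T,\mathcal S)$ *lossless* if $\mathcal P(T,\mathcal S)$ contains every positive distribution.

**Theorem 2 (Price of Strong Determinism).** *Let PSDDs use any vtree over $V$.*

*(a) Every $\mathcal S_T$-deterministic circuit $C$ respecting $T$ has an equivalent $\mathcal S_T$-deterministic PSDD of size $O(|C|)$.*

*More generally, let $(T,\mathcal S)$ be lossless with $V\in\mathcal S$. Let $d$ be the smallest non-zero value of $|V\setminus Q|$ for $Q\in\mathcal S\cup\{\emptyset\}$.*

*(b) Every $\mathcal S$-deterministic circuit $C$ respecting $T$ has an equivalent $\mathcal S$-deterministic PSDD of size $2^d|C|^{O(1)}$.*

*(c) Some positive distribution has such a circuit of size $O(n)$, while all its $\mathcal S$-deterministic PSDDs have size at least $2^{d-1}$.*

The idea is that a deterministic sum becomes strongly deterministic if all its terms are multiplied on the right by one function of a spare variable. Any variable can serve as the spare once its value has been guessed higher in the circuit, since it then only remains to check the guess. One spare variable allows us to guess the values of two more, one for each subtree, so the supply never runs out.

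**Corollary 1 (One Irrelevant Variable).** *After one independent uniform variable is added, every deterministic circuit $C$ respecting a vtree has a PSDD of size $O(|C|)$. Without it, a circuit of size $O(n)$ for a positive distribution can require PSDD size $2^{n-1}$.*

The lower bounds also hold when primes must cover all assignments. For positive distributions the upper bounds hold in that setting too, with polynomial overhead (Appendix B.3).

## 5 A LOWER BOUND FOR MDNETS

MDNets guarantee determinism through local wiring rules.

**Definition 5 (Deterministic MDNet).** A *deterministic MDNet* is a circuit respecting a vtree in which each layer is partitioned into *groups*. At a leaf, the functions in a group have disjoint supports. Each other layer is of one of two kinds, which constrain the terms $\theta\,L\times R$ of all the sums in any one of its groups:

- *Mixing:* the $L$ are distinct and belong to one group, while the $R$ are arbitrary.
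- *Synthesizing:* the pairs $(L,R)$ are distinct, the $L$ belong to one group, and the $R$ belong to one group.

By induction, the nodes of every group have disjoint supports.

The definition covers every MDNet of WK whose md-vtree implies $Q$-determinism for a set $Q$ omitting at most one variable. In that case no internal node has label $U$. A leaf with label $U$ is then the right child of a mixing layer, so its functions can be placed in singleton groups.

**The Distribution.** Let $k$ be prime, and let $Z$ be uniform on $\{0,1\}^{\mathbb Z_k}$. Define an index and the bit it points to by
$$\iota(z)=\sum_i i\,z_i \bmod k,\qquad \xi(z)=z_{\iota(z)}.$$
Generate two further bits by
$$\Pr(X=\xi(z)\mid z)=\tfrac9{10},\qquad \Pr(Y=1\mid x,z)=\tfrac35+\tfrac15x-\tfrac12\xi(z).\tag{1}$$
This defines a positive distribution $p_k$ on $k+2$ variables.

**Theorem 3 (Inapproximability by MDNets).** *There is $\gamma_0>0$ such that the following hold for all sufficiently large primes $k$.*

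*(a) The distribution $p_k$ has a PSDD of size $O(k^3)$ that is both $Z$-deterministic and $(Z\cup\{X\})$-deterministic. Every deterministic MDNet $q$ of width at most $2^{\gamma_0k}$ has $\mathrm{KL}(p_k\|q)\ge1/2$.*

*(b) The product of $t$ independent copies, on $n=t(k+2)$ variables, has a PSDD of size $O(nk^2)$. Every deterministic MDNet $q$ of width at most $2^{\gamma_0k/\log n}$ has $\mathrm{KL}(p_k^{\otimes t}\|q)\ge t/2$.*

For example, take $k=\Theta(\log^3n)$ in (b). A PSDD of nearly linear size is then exact, while deterministic MDNets of polynomial size lose $\Omega(n/\log^3n)$ bits. No distribution can force a loss above $n$ bits.

## 6 APPLICATION: CAUSAL INFERENCE

Read (1) as a causal model with edges $Z\to X$, $Z\to Y$ and $X\to Y$. The set $Z$ is a valid backdoor adjustment set, so the average effect of $X$ on $Y$ is $\tau(p_k)=1/5$, where
$$\tau(q)=\sum_zq(z)\big(q(Y{=}1\mid X{=}1,z)-q(Y{=}1\mid X{=}0,z)\big).$$

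WK estimate this effect by learning a $(Z\cup\{X\})$-deterministic MDNet $q$ and computing $\tau(q)$ exactly. Such an MDNet falls under Definition 5.

Let $\kappa_c$ be the law of $(X,Y)$ when $\xi=c$. The baseline
$$\bar p_k(z,x,y)=2^{-k}\,\bar\kappa(x,y),\qquad \bar\kappa=\tfrac12(\kappa_0+\kappa_1),$$
ignores the covariates and is such an MDNet, of width 2. It gives $\tau(\bar p_k)=0.35-0.55=-1/5$.

**Theorem 4 (Sign Reversal).** *For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all sufficiently large primes $k$. If a deterministic MDNet $q$ has width at most $2^{\gamma k}$ and*
$$\mathrm{KL}(p_k\|q)\le \mathrm{KL}(p_k\|\bar p_k)+\gamma,$$
*then $|\tau(q)+1/5|\le\varepsilon$.*

Suppose that a learner maximizes the population likelihood over the vtree, the wiring and the parameters of an MDNet, within this width bound. Its output fits at least as well as the baseline, so it reports a beneficial treatment as harmful. The same backdoor algorithm, run on the PSDD of Theorem 3, returns the correct effect in polynomial time.

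## 7 CONCLUSION

We have determined the worst-case loss caused by any set of marginal determinisms, and given a vtree that attains it. We have also shown that relaxing the labels of a PSDD gains only a constant factor once vtrees are free, whereas the wiring rules of deterministic MDNets can cost an exponential one.

These are worst-case results, and they do not cover MDNets with non-deterministic internal layers. They show that structure learning, which WK propose as future work, cannot by itself close the gap to PSDDs. It remains open to find an easily trained architecture that contains all small circuits of a given md-vtree.

## References

Berkholz, C., Micun, M., and Razgon, I. (2026). Restructuring tree decision diagrams. arXiv:2609.21842.

Bollig, B. and Buttkus, M. (2019). On the relative succinctness of sentential decision diagrams. *Theory of Computing Systems*.

Bollig, B. and Farenholtz, M. (2021). On the relation between structured d-DNNFs and SDDs. *Theory of Computing Systems*.

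Bova, S. (2016). SDDs are exponentially more succinct than OBDDs. *AAAI*.

Capelli, F., Choi, Y., Mengel, S., Muñoz, M., and Van den Broeck, G. (2026). A canonical generalization of OBDD. arXiv:2604.05537.

Choi, Y., Vergari, A., and Van den Broeck, G. (2020). Probabilistic circuits: A unifying framework for tractable probabilistic models. Technical report.

Dechter, R. and Mateescu, R. (2007). AND/OR search spaces for graphical models. *Artificial Intelligence*.

Kisa, D., Van den Broeck, G., Choi, A., and Darwiche, A. (2014). Probabilistic sentential decision diagrams. *KR*.

Kremer, I., Nisan, N., and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*.

Mohri, M. (1997). Finite-state transducers in language and speech processing. *Computational Linguistics*.

Oztok, U., Choi, A., and Darwiche, A. (2016). Solving PP^PP-complete problems using knowledge compilation. *KR*.

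Savický, P. and Žák, S. (2000). A read-once lower bound and a (1,+k)-hierarchy for branching programs. *Theoretical Computer Science*.

Vinall-Smeeth, H. (2024). Structured d-DNNF is not closed under negation. *IJCAI*.

Wang, B. and Kwiatkowska, M. (2023). Compositional probabilistic and causal inference using tractable circuit models. *AISTATS*.

Wang, B., Mauá, D. D., Van den Broeck, G., and Choi, Y. (2024). A compositional atlas for algebraic circuits. *NeurIPS*.

## A Vtree Proofs

### A.1 Conditioning and Factorization

**Lemma 1 (Condition or Factorize).** *Let $C$ be an $\mathcal S$-deterministic circuit computing a positive function on $A\subseteq V$, where $|A|\ge2$.*

*(i) Instantiating a variable leaves an $\mathcal S$-deterministic circuit. If $C$ respects a vtree, the result respects that vtree with the variable removed.*

*(ii) If no variable of $A$ dominates all of $A$, then $C$ is proportional to a product of two positive $\mathcal S$-deterministic circuits on a non-trivial partition of $A$. If $C$ respects a vtree, they respect its two subtrees.*

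*Proof.* (i) Supports with disjoint projections onto $Q$ have disjoint projections onto $Q\setminus\{i\}$ once $x_i$ is fixed. We absorb constant nodes into the weights, and merge each sum with any sums that have become its children. Merging two $Q$-deterministic sums gives a $Q$-deterministic sum.

(ii) By hypothesis, each $i\in A$ is missing from some $Q_i\in\mathcal S$ that meets $A$. Suppose that the root is a sum. By positivity and $Q_i$-determinism, exactly one child is non-zero at each assignment. Two assignments differing only at $i$ agree on $Q_i$, so they select the same child. Since this holds for every $i$, all assignments select the same child, and the sum has no other. Descending in this way, we reach a product whose two factors are positive. ∎

*Proof of Proposition 1.* We build $F$ recursively from a vtree over a set $A$. A single variable gives a single node. If some $i\in A$ dominates $A$, we place $i$ above the forest of the vtree with $i$ removed. Otherwise we take the union of the forests of the two subtrees. The result is an $\mathcal S$-forest.

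Let $q\in\mathcal P(T,\mathcal S)$. In the first recursive case we write $q=q(x_i)\,q(\cdot\mid x_i)$ and apply Lemma 1(i). In the second we apply Lemma 1(ii). Induction gives $q\in\mathcal M_F$.

Conversely, let $q\in\mathcal M_F$. Following the definition of $T_F$, we branch on $x_i$ at each node $(i,T_{F'})$, and use a single product at each node $(T_{F_1},T_{F_2})$. A sum with two terms is $\{i\}$-deterministic, and its scope consists of $i$ and its descendants. Every $Q\in\mathcal S$ meeting this scope contains $i$. Hence the circuit is $\mathcal S$-deterministic and respects the labels of Algorithm 1. ∎

### A.2 Optimality

For every $p$ and $F$, matching conditionals gives
$$\inf_{q\in\mathcal M_F}\mathrm{KL}(p\|q)=\sum_jH_p(X_j\mid X_{\mathrm{an}(j)})-H(p).\tag{2}$$

*Proof of Theorem 1.* (a) The forest $F^*$ has a path from a root with $h(\mathcal S)$ variables. Their terms in (2) sum to their joint entropy, which is at most $H(p)$. Each remaining term is at most 1. Now apply Proposition 1.

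(b) Let $p_0$ draw one independent uniform bit for each level, and assign that bit to all variables of the level. Then $H(p_0)=h(\mathcal S)$. We claim that every positive distribution $q$ on $A\subseteq V$ with an $\mathcal S$-deterministic circuit satisfies
$$\mathbb E_{p_0}[-\log q(X_A)]\ge|A|.\tag{3}$$

For $|A|=1$ this is Gibbs' inequality. If no variable of $A$ dominates $A$, it follows from Lemma 1(ii) by induction.

Otherwise, let $i$ be the smallest variable of $A$ that dominates $A$. Then $i\succ j$, and so $\ell(i)<\ell(j)$, for all other $j\in A$. Thus $X_i$ is independent of $X_{A\setminus\{i\}}$ under $p_0$. The factor $q(x_i)$ contributes at least 1 to (3). By Lemma 1(i) and induction, $q(\cdot\mid x_i)$ contributes at least $|A|-1$ for each value of $x_i$. This proves the claim.

Let $p$ mix $p_0$ with the uniform distribution, giving the latter weight $\delta>0$. If $q$ is not positive, then $\mathrm{KL}(p\|q)=\infty$. If it is, both components have cross-entropy at least $n$ against $q$, so $\mathrm{KL}(p\|q)\ge n-H(p)$. Finally, $H(p)\to h(\mathcal S)$ as $\delta\to0$. ∎

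*Proof of Proposition 2.* Call two variables *related* in $F$ if one is an ancestor of the other. The model $\mathcal M_F$ consists of the positive distributions that are products of functions of pairwise related variables. Indeed, any such product can be normalized into conditionals from the leaves upwards.

In particular, $p_{ij}\propto1+[x_i=x_j]$ lies in $\mathcal M_F$ exactly when $i,j$ are related, because its logarithm has a non-zero mixed difference in $x_i,x_j$. Therefore $\mathcal M_F\subseteq\mathcal M_{F'}$ if and only if every pair related in $F$ is related in $F'$.

(a) Given an $\mathcal S$-forest, permute each class of mutually dominating variables so that their indices increase with depth. Then every parent is above its child in $\succ$, so $\mathrm{depth}(j)\le\ell(j)$. Hence $F^*$ maximizes both the number $\sum_j2^{\mathrm{depth}(j)}$ of parameters and the number $\sum_j\mathrm{depth}(j)$ of related pairs.

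Proposition 1 gives $\mathcal M_{F^*}\subseteq\mathcal P(T^*,\mathcal S)\subseteq\mathcal M_F$ for some $F$. Counting related pairs forces equality.

(b) Suppose that the condition holds. The variables $i\succ j$ then form a chain of size $\ell(j)$, so all of them are ancestors of $j$ in $F^*$. Every comparable pair is thus related in $F^*$, and $\mathcal M_{F^*}$ contains every $\mathcal M_F$.

Conversely, let incomparable $i,i'$ both dominate $j$. Then $j$ dominates neither. Each of $p_{ij},p_{i'j}$ belongs to the model of an $\mathcal S$-forest with one edge. A class containing both would lie in some $\mathcal M_F$ in which $i$ and $i'$ are both ancestors of $j$. This would make them comparable.

(c) We reduce from MAX-3SAT with three distinct variables per clause. For each Boolean variable $v$, introduce independent uniform bits $A_v^0,A_v^1,M_v$. Write $(v,s)\in c$ if setting $v=s$ satisfies the clause $c$. For each clause introduce a bit $B_c$, equal to 1 with conditional probability
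$$\tfrac12+\tfrac18\sum_{(v,s)\in c}(-1)^{A_v^s+M_v}.$$

Take the partial order generated by placing $A_v^0,A_v^1$ above $M_v$, and $M_v$ above $B_c$ whenever $v$ occurs in $c$. For each variable, put into $\mathcal S$ the set consisting of it and everything above it. Dominance is then this order.

In any $\mathcal S$-forest, each $A_v^s$ and $M_v$ contributes 1 to the sum in (2). The ancestors of $B_c$ form a subset of some $\{A_v^s,M_v\}$. Its contribution is 1, unless they are the whole set and $(v,s)\in c$. In that case it is the binary entropy of $5/8$, which is less than 1.

So in an optimal forest, the parents of the $M_v$ encode an assignment satisfying as many clauses as possible. By Proposition 1, an optimal vtree yields an optimal forest in polynomial time. ∎

## B PSDD Proofs

### B.1 Upper Bounds

**Lemma 2 (Borrowing Variables).** *Let $D$ be a deterministic circuit respecting a vtree, possibly with several roots. There is a strongly deterministic circuit of size $O(|D|)$, respecting another vtree over the same variables, such that each root of $D$ is a sum of at most four of its roots, with disjoint supports.*

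*Proof.* The case of one variable is trivial. Let $\rho(m)$ be the rightmost variable below $m$. We define a vtree $T^\circ(m)$ over $\phi(m)\setminus\{\rho(m)\}$. It is empty if $m$ is a leaf. If $m$ has children $l,r$, so that $\rho(m)=\rho(r)$, put
$$T^\circ(m)=\big((T^\circ(l),T^\circ(r)),\ \rho(l)\big).$$
A pair with an empty member stands for its other member.

For a node $N=\sum\theta_{LR}\,L\times R$ at $m$ and $a,b\in\{0,1\}$, define
$$N_{ab}=N|_{x_{\rho(m)}=a}\cdot[x_{\rho(l)}=b].$$
Since $L_{b0}+L_{b1}=L|_{x_{\rho(l)}=b}$, and similarly for $R$, we have
$$N_{ab}=\sum_{L,R}\ \sum_{b',b''}\theta_{LR}\,\big(L_{bb'}\times R_{ab''}\big)\times[x_{\rho(l)}=b].\tag{4}$$
If $l$ is a leaf, we omit $b'$ and replace $L_{bb'}$ by the scalar $L(b)$, and likewise for $r$. If both are leaves, $N_{ab}$ is univariate. We drop all zero terms.

Equation (4) defines a circuit respecting $T^\circ(m)$, in which each prime $L_{bb'}\times R_{ab''}$ is a sum with one term. Primes from different pairs $(L,R)$ have disjoint supports, because $N$ is deterministic and the values of $x_{\rho(l)},x_{\rho(r)}$ are fixed throughout the sum. Primes from the same pair have disjoint supports because of the indicators for $b'$ and $b''$. So (4) is strongly deterministic. Each term of $D$ produces at most 16 terms in (4).

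At the root $m$, use the vtree $(T^\circ(m),\rho(m))$. Then $N$ is the disjoint sum of the four nodes $N_{ab}\times[x_{\rho(m)}=a]$. ∎

We will use the following observation twice.

**(†)** Let $C$ be a positive $Q$-deterministic circuit respecting a vtree, with $|V\setminus Q|\ge2$. Let $m$ be the lowest vtree node whose scope contains $V\setminus Q$. Once $x_Q$ is fixed, every sum whose scope meets $Q$ keeps at most one term. Hence $C$ becomes proportional to the restriction of a single node at $m$. If $\phi(m)\ne V\setminus Q$, that node also keeps just one term, so the restricted function factorizes over a non-trivial partition of $V\setminus Q$.

*Proof of Theorem 2(a).* The sums on the rightmost path are already strongly deterministic, by $\mathcal S_T$-determinism. Apply Lemma 2 to each subtree hanging to the left of this path, and replace each prime by its at most four pieces. The result is a PSDD of size $O(|C|)$. The scopes on its rightmost path are unchanged, so it is $\mathcal S_T$-deterministic. ∎

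*Proof of Theorem 2(b).* Losslessness and Theorem 1 give $h(\mathcal S)=n$. The sets in $\mathcal S$ are therefore nested, since variables in $Q\setminus Q'$ and $Q'\setminus Q$ would be incomparable. Let $\emptyset=Q_0\subset\dots\subset Q_s$ be the members of $\mathcal S\cup\{\emptyset\}$ other than $V$. By losslessness and (†), each $V\setminus Q_i$ is the scope of a vtree node $m_i$.

Fix $i<s$ and put $B_i=Q_{i+1}\setminus Q_i$. Each node $N$ at $m_i$ can be written as
$$N=\sum_{N'\text{ at }m_{i+1}}\alpha_{N,N'}\times N'.\tag{5}$$
Here $\alpha_{N,N'}$ is the circuit over $B_i$ obtained by replacing $N'$ by 1 and the other nodes of its layer by 0.

Every sum at or below $m_i$ and outside the subtree of $m_{i+1}$ is $B_i$-deterministic. Hence each $\alpha_{N,N'}$ is deterministic. Moreover, an assignment to $B_i$ selects at most one term at each step from $N$ down to $m_{i+1}$. For fixed $N$, the $\alpha_{N,N'}$ therefore have disjoint supports. After merging sums as in Lemma 1(i), they all respect one vtree over $B_i$ and have polynomial total size.

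Apply Lemma 2 to these circuits, and substitute the pieces into (5). Replace each node at $m_s$ by a complete decision tree on a common order of its $d$ variables. This gives a PSDD of size $2^d|C|^{O(1)}$. Every $V\setminus Q_i$ is a scope on its rightmost path, so it is $\mathcal S$-deterministic. ∎

### B.2 Lower Bounds

For a set $D$ of variables, choose distinct prime numbers $\pi_j$ for $j\in D$, and put
$$f(x_D)=\begin{cases}1&\text{if }\sum_jx_j\text{ is even},\\ \prod_j\pi_j^{x_j}&\text{if it is odd}.\end{cases}$$
On any vtree over $D$, this function has a deterministic circuit of size $O(|D|)$. Each layer below the root holds the two parity indicators, each with and without the factor $\prod_j\pi_j^{x_j}$.

Fix $j\in D$, and let $x'$ assign the other variables. The ratio $f(x_j{=}1,x')/f(x_j{=}0,x')$ equals $\pi_j\prod_i\pi_i^{x'_i}$ when $x'$ has even parity, and $\prod_i\pi_i^{-x'_i}$ otherwise. By unique factorization, **this ratio determines $x'$**. In particular, $f$ does not factorize over any non-trivial partition of $D$.

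*Proof of Theorem 2(c).* Take $D=V\setminus Q_s$ and $p\propto f(x_D)$. Since $D$ is a scope in $T$, multiplying the circuit above by constant leaves gives an $\mathcal S$-deterministic circuit of size $O(n)$ respecting $T$.

The lower bound is trivial for $d=1$, so let $d\ge2$. By (†), any $\mathcal S$-deterministic PSDD for $p$ has a node with scope $D$ that is proportional to $f$. Let $j$ be the rightmost variable of this scope. Fixing $x'$ leaves one term in each sum on the way down to $j$. Hence $f(\cdot,x')$ is proportional to a node in the layer of $j$. Distinct $x'$ need distinct nodes, so there are at least $2^{d-1}$ of them. ∎

*Proof of Corollary 1.* Use the pieces from Lemma 2 as primes, each multiplied by the uniform leaf on the new variable. For the lower bound, apply Theorem 2(c) with $\mathcal S=\{V\}$, for which every vtree is lossless and $d=n$. ∎

*Proof of Proposition 3.* Let $T=(T_0,y)$, where $T_0$ is right-linear over $t$ consecutive blocks of $t$ variables. Let $g$ be the product of one copy of $f$ per block, and let $p\propto g$. Here $\mathcal S_T=\{\emptyset,V\setminus\{y\},V\}$, and chaining the circuits for $f$ gives the upper bound.

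Consider a PSDD of width $K$ for $p$ respecting $T$. Some prime $P$ of its root is non-zero on at least a $1/K$ fraction of the assignments, and $P$ is proportional to $g$ on its support. Call a prefix of an assignment *live* if it extends to this support. After a live prefix, $P$ is proportional to a single node.

Fix the blocks preceding a given block. Consider the values $x'$ of its first $t-1$ bits for which both values of its last bit are live. The node reached by such an $x'$ is non-zero on some continuation starting with 0 and some continuation starting with 1. Its two values there, divided by the factors of $g$ for the later blocks, determine the ratio $f(1,x')/f(0,x')$. The node therefore determines $x'$, so there are at most $K$ such values.

Thus at most a fraction $1/2+K2^{-t}$ of the values of each block keep a prefix live. If $K\le2^{t-2}$, then $1/K\le(3/4)^t$. In either case $K=2^{\Omega(t)}$, and $n=t^2+1$. ∎

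### B.3 Exhaustive Primes

For positive distributions we complete the primes as in Bollig and Farenholtz (2021). In our constructions, the right factors of any one sum are either all equal or all positive functions. We can therefore fix the variables outside the scope of its primes so that all these primes occur with positive coefficient in the circuit.

By determinism and positivity, the supports of the nodes of that layer with positive coefficient partition all assignments to their scope. We add the missing ones as primes of weight zero, paired with the constant false. This multiplies the size by at most a constant times the width.

## C MDNet and Causal Inference Proofs

A non-negative function $g$ has *at most $W$ types* on a partition $(A,B)$ of its variables if
$$g(a,b)=\alpha(a)\,\beta_{c(a)}(b),$$
where $\alpha$ and the $\beta_c$ are non-negative and $c$ takes at most $W$ values. Fixing variables, scaling and taking square roots do not increase the number of types.

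### C.1 Sequential Evaluation

**Lemma 3 (Few Types).** *A deterministic MDNet of width $K$ over $n$ variables has a variable order with the following property. For every integer $r\ge1$, among any $\lfloor n/2^r\rfloor+1$ consecutive prefixes there is a prefix $A$ such that the MDNet has at most $K^{4r}$ types on $(A,V\setminus A)$. In particular, it has at most $K^{4\log n+4}$ types on every prefix.*

*Proof.* At each internal vtree node, call a child with the larger scope *heavy* and the other *light*. We describe a procedure $\mathrm{EVAL}(m,G)$ for a group $G$ at $m$. It reads the variables of $\phi(m)$ in a fixed order and emits numerical factors. It aborts if all nodes of $G$ vanish on the input. Otherwise it returns the non-zero node, whose value is the product of the factors.

Follow heavy children from $m$ down to a leaf. Cut this path at every edge from a mixing node to its right child, and process the resulting segments from top to bottom. The group at the top of a segment determines a group at each of its nodes. It also determines a group at each light child that is not the right child of a mixing node.

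We traverse each segment from bottom to top, maintaining a *candidate* node in the current group. There are four cases.

1. *The bottom node is a leaf.* Read its variable. Take the non-zero function of the group as the candidate, and emit its value.
2. *The bottom node is mixing, with a heavy right child.* Call EVAL on the left child. The returned node $L$ identifies at most one term $\theta\,L\times R$ of the group. Record $R$ as the *target* of the next segment, which starts from the group of $R$.
3. *A higher node is synthesizing.* Call EVAL on its light child. The returned node and the current candidate identify at most one term.
4. *A higher node is mixing.* Its heavy child is its left child, so the current candidate identifies at most one term $\theta\,L\times R$. Call EVAL on the group of $R$, and abort unless it returns $R$.

In cases 2–4, we emit the weight of the term and take the sum containing it as the new candidate. We abort whenever the required function or term does not exist. At the top of the first segment, we store the candidate as the result. At the top of each later segment, we abort unless the candidate is the target.

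Suppose that a node of $G$ is non-zero on the input. By determinism, its value is the product of the weights and leaf values along a unique tree of terms. Each step above is forced to select the corresponding part of that tree, so the run returns the right node and factors. Conversely, a run that does not abort assembles such a tree with a positive value. Hence EVAL is correct.

Apart from aborts, the order of all steps is independent of the input. Each active call stores at most four nodes:

- its result;
- the target of the current segment, or a node naming $G$;
- the next target;
- the candidate.

At a moment with at most $r$ active calls, there are thus at most $K^{4r}$ states. Take $c$ to be the state, $\alpha$ the product of the earlier factors, and $\beta$ the product of the later factors, counting an abort as a factor zero.

Recursive calls are made only on light children. A call at depth $r+1$, where the root call has depth 1, therefore reads at most $n/2^r$ consecutive variables. Any prefix that does not split the variables of such a call ends at a moment with at most $r$ active calls. This proves the first claim. The second is the case $r=\lfloor\log n\rfloor+1$. ∎

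### C.2 The Correlation Bound

Put $\chi(z)=(-1)^{\xi(z)}$. Expectations without a subscript are uniform.

**Lemma 4 (Correlation).** *There is an absolute constant $c_0$ with the following property. If $g$ has at most $W$ types on a partition $(A,B)$ of $\mathbb Z_k$ with $|B|\ge k^{3/4}$, then*
$$|\mathbb E\,\chi g|\le\eta\,(\mathbb E\,g^2)^{1/2},\qquad\text{where }\ \eta=c_0\sqrt{(|B|+\log W)/k}.$$

*Proof.* By enlarging $c_0$, we may assume that $k$ is large. Normalize so that $\mathbb E\,g^2=1$, and write $\iota(z)=\iota_A(a)+\iota_B(b)$.

*The index is spread out.* For $u\ne0$, the Fourier coefficient of the law of $\iota_B$ at $u$ has modulus $\prod_{i\in B}|\cos(\pi ui/k)|$. The residues $ui$ are distinct, so at least $|B|/2-1$ of them lie at distance at least $|B|/4$ from 0. We have $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$. The modulus is therefore at most $\exp(-\Omega(|B|^3/k^2))\le1/k$. Fourier inversion gives
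$$\Pr(\iota_B=j)\le2/k\quad\text{for all }j.\tag{6}$$

*Exceptional inputs.* Refine the classes $c(a)$ by the value of $\iota_A(a)$, obtaining at most $kW$ classes. Call a class *rare* if its probability $\mu_c$ is below $1/(k^2W)$. By (6), the event that the class is rare or that $\iota(z)\in B$ has probability at most $(2|B|+1)/k$. By Cauchy–Schwarz, it contributes at most $\sqrt{(2|B|+1)/k}$ to $|\mathbb E\,\chi g|$.

*The remaining inputs.* Fix a class $c$ that is not rare. On this class, $\iota$ depends only on $b$. For $i\in A$ put $v_i=\mathbb E\big[\beta_c(b)\,[\iota=i]\big]$, and let
$$S(a)=\sum_{i\in A}v_i(-1)^{a_i}.$$
The inputs of this class with $\iota\in A$ contribute $\mu_c\,\mathbb E[\alpha S\mid c]$. By Cauchy–Schwarz and (6),
$$\|v\|_2^2\le(2/k)\,\mathbb E\,\beta_c^2.$$

We may assume $v\ne0$. The standard sub-Gaussian bound for sums of independent signs gives $\mathbb E\exp(S^2/(4\|v\|_2^2))\le\sqrt2$. Conditioning on the class and applying Jensen's inequality, we obtain
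$$\mathbb E[S^2\mid c]\le4\|v\|_2^2\ln(\sqrt2/\mu_c)\le4\|v\|_2^2\ln(2k^2W).$$
Since $\mathbb E[\alpha^2\mid c]\,\mathbb E\,\beta_c^2=\mathbb E[g^2\mid c]$, it follows that
$$|\mathbb E[\alpha S\mid c]|\le\sqrt{8\ln(2k^2W)/k}\ \ \mathbb E[g^2\mid c]^{1/2}.$$

Finally, $\sum_c\mu_c\,\mathbb E[g^2\mid c]^{1/2}\le1$ and $\log k=O(|B|)$. Adding the two contributions proves the lemma. ∎

From now on write $p=p_k$ and $\bar p=\bar p_k$. Let $\Delta(q)=\sum(\sqrt q-\sqrt{\bar p})^2$, the sum being over all $(z,x,y)$.

**Lemma 5 (Likelihood).** *Let $q$ be a positive distribution over $(Z,X,Y)$. Suppose that each $q(\cdot,x,y)$ satisfies the hypothesis of Lemma 4, with the same $B$ and $W$. Then*
$$(\ln2)\big(\mathrm{KL}(p\|q)-\mathrm{KL}(p\|\bar p)\big)\ge\Delta(q)-2\eta.$$
*In particular, if $\eta\le1/100$ then $\mathrm{KL}(p\|q)\ge1/2$.*

*Proof.* Put $g=\sqrt{q/\bar p}$, so that $\mathbb E_{\bar p}\,g^2=1$. Each $g(\cdot,x,y)$ has at most $W$ types. We have $p-\bar p=2^{-k}\chi(z)(\kappa_0-\kappa_1)/2$, and $|\kappa_0-\kappa_1|/2\le\bar\kappa$. Lemma 4 and Jensen's inequality give
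$$\mathbb E_p\,g-\mathbb E_{\bar p}\,g\le\eta\sum_{x,y}\bar\kappa(x,y)\big(\mathbb E\,g(\cdot,x,y)^2\big)^{1/2}\le\eta.$$
Using $\ln g\le g-1$, we obtain
$$(\ln2)\big(\mathrm{KL}(p\|\bar p)-\mathrm{KL}(p\|q)\big)=2\,\mathbb E_p\ln g\le2(\mathbb E_{\bar p}\,g-1)+2\eta=2\eta-\Delta(q).$$

For the last claim, marginalize out $Y$. This shows that $\mathrm{KL}(p\|\bar p)$ is at least 1 minus the binary entropy of $1/10$, and hence exceeds $0.53$. Also, $0.02/\ln2<0.03$. ∎

### C.3 Proofs of Theorems 3 and 4

We may assume that $q$ is positive, since otherwise the divergence is infinite.

*Proof of Theorem 3(a).* Use the vtree $(T_Z,(X,Y))$, with $T_Z$ right-linear, and write
$$p=\sum_{i\in\mathbb Z_k}\ \sum_{c\in\{0,1\}}2^{-k}\,[\iota(z)=i,\ z_i=c]\times\kappa_c(x,y).$$
The at most $2k$ primes have disjoint supports. Each has a PSDD of size $O(k^2)$ that tracks the partial sum modulo $k$. This gives a PSDD of size $O(k^3)$. Its rightmost path has the scopes $\{X,Y\}$ and $\{Y\}$, so it has the stated determinisms.

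Now let $q$ be a deterministic MDNet of width at most $2^{\gamma k}$, and fix $r\ge2$. For large $k$, Lemma 3 gives a prefix with $\log W\le4r\gamma k$ whose complement has between $k^{3/4}+2$ and $k^{3/4}+3+(k+2)/2^r$ variables. Let $B$ be the set of covariates in this complement. Then Lemma 5 applies, with
$$\eta^2\le c_0^2\big(2^{-r}+4r\gamma+o(1)\big)\qquad(k\to\infty).\tag{7}$$
We can make this smaller than any given positive constant by choosing first $r$ large, then $\gamma$ small, and then $k$ large. Taking $\eta\le1/100$ proves the claim. ∎

*Proof of Theorem 3(b).* Joining $t$ copies of the PSDD by single products gives size $O(tk^3)=O(nk^2)$.

For the lower bound, number the variables in the order of Lemma 3. Every prefix has at most $W$ types, where $\log W\le8\gamma_0k$. Write $q=\prod_{i=1}^tq_i$, where
$$q_i=\prod_{j\in\text{copy }i}q(x_j\mid x_{<j}).$$

Fix the values of all copies other than $i$. Then $q_i$ is a positive distribution on copy $i$, as one sees by summing out its variables from last to first. The conditionals after any prefix depend on that prefix only through its type. Hence $q_i$ has at most $W$ types on every prefix of the induced order.

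Let $B$ consist of the last $\lceil k^{3/4}\rceil$ covariates of copy $i$. Then $\eta^2\le c_0^2(8\gamma_0+o(1))$. For small $\gamma_0$ and large $k$, Lemma 5 gives $\mathrm{KL}(p\|q_i)\ge1/2$.

The copies are independent under $p^{\otimes t}$. Therefore
$$\mathrm{KL}(p^{\otimes t}\|q)=\sum_{i=1}^t\mathbb E_{\text{other copies}}\,\mathrm{KL}(p\|q_i)\ge t/2.\qquad∎$$

*Proof of Theorem 4.* Lemma 5 and the hypothesis give $\Delta(q)\le2\eta+\gamma$, with $\eta$ as in (7). By Cauchy–Schwarz,
$$\delta:=\|q-\bar p\|_1\le2\sqrt{\Delta(q)}\le2\sqrt{2\eta+\gamma}.$$

Fix $x$, and consider $\sum_zq(z)\,q(Y{=}1\mid x,z)$. Replacing $q(z)$ by $\bar p(z)$ changes this sum by at most $\delta$. Next, $\bar p(z)=2\bar p(x,z)$, and
$$\bar p(x,z)\,\big|q(Y{=}1\mid x,z)-\bar p(Y{=}1\mid x,z)\big|\le|\bar p(x,z)-q(x,z)|+|q(z,x,1)-\bar p(z,x,1)|.$$
The right side sums over $z$ to at most $2\delta$. So replacing the conditional by that of $\bar p$ costs at most a further $4\delta$.

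Adding the errors for the two values of $x$ gives $|\tau(q)-\tau(\bar p)|\le10\delta$. By (7), we can choose $r$ and $\gamma$ so that $10\delta\le\varepsilon$ for all large $k$. Since $\tau(\bar p)=-1/5$, the theorem follows. ∎
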